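# Optimal Beam Alignment off the Grid: A Three-Quarter Power Law for Sparse Encoding and Phaseless Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study millimeter wave beam alignment when a transmitter with $N$ antennas combines at most $R$ discrete Fourier transform (DFT) beams per training slot and the receiver records only noisy magnitudes. If the $K$ paths lie on the DFT grid, order $N/R$ slots are unavoidable. We show that this barrier is an artifact of the grid. Consider continuous random angles and Rayleigh gains with post-beamforming signal-to-noise ratio (SNR) $\rho$. The least number of nonadaptive slots that recovers the angles and strengths of any prescribed fraction below one of the paths is

$$\Theta\!\left(K+\frac{N}{R^{3/4}\rho^{1/4}}\right),$$

provided that $K/N$ is small and $\rho\ge R^{1+\gamma}\ln^2N$ for a fixed $\gamma>0$. The constants are independent of $N$, $K$, $R$ and $\rho$. An explicit code with a decoder based on convex programming attains this length. The lower bound holds even with oversampled codebooks and perfect phase knowledge. For a fixed number of paths and a fixed SNR before beamforming, the optimal length is $\Theta((N/R)^{3/4})$. One feedback message lowers the exponent to $1/2$, and further feedback cannot lower it again.

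## I. Introduction

Millimeter wave (mmWave) links rely on narrow beams, so the transmitter must learn where to point before it can send data. Sweeping all $N$ beams is slow. Hierarchical search requires feedback, which is hard to provide during initial access. Compressed sensing requires measurement phases, which carrier frequency offset scrambles.

Li, Fang, Duan, Chen and Li [1] addressed these difficulties by posing beam alignment as sparse encoding and phaseless decoding. Each training beam combines at most $R$ DFT beams, one per radio frequency (RF) chain. The receiver sees only magnitudes, and it seeks only the direction and strength of each path. Their guarantee is for noiseless measurements and paths on the DFT grid. Real paths lie off the grid and leak into every beam, an effect usually treated as a modeling error [2].

This leaves open how many slots the architecture needs with real angles and noise. For $R=1$, the question also underlies spatial beam prediction in 3GPP [3]: how few beams of a codebook must be measured to predict the best one?

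In this paper, we answer the question up to constant factors. The form of the answer has a simple explanation. A path $L$ beamwidths from the nearest probed direction is received through a sidelobe with amplitude about $\sqrt{\rho/R}/L$. Moving it by one beamwidth changes that amplitude by about $\sqrt{\rho/R}/L^2$. The change is visible when $L\lesssim(\rho/R)^{1/4}$, which suggests a training length of $N/(RL)=N/(R^{3/4}\rho^{1/4})$.

Two obstacles separate this heuristic from a theorem.

- The sidelobes of all paths add with unknown phases before the magnitude is taken. When there are only $O(K)$ slots, this interference can far exceed the required precision, and some paths are much closer together than the probes. We show that the received powers obey an exact linear superposition law. We then isolate each path with a filter found from the data by convex programming.
- A designer might gain by clustering beams, weighting them unevenly or aligning their sidelobes. We prove a converse that covers all such choices.

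The closest result we know is due to Kapetanovic [4]. It recovers $K$ frequencies and their relative moduli from $4K-1$ noiseless magnitudes on a shifted DFT grid. Jin et al. [5] locate a single path from the power ratio of two DFT beams. Agile-Link [6] and the off-grid methods of [7], [8] use measurements that are not restricted to $R$ DFT beams. We know of no earlier result that determines the noisy off-grid training length under that restriction, even for $K=R=1$.

Section II gives the model and Section III reviews existing solutions. Section IV describes our scheme, and Section V states its guarantee and the matching converse. Section VI treats feedback and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

The transmitter has a uniform linear array with $N$ antennas and $R\le N$ RF chains, where $N$ and $R$ are powers of two. The receiver is omnidirectional. We measure spatial frequency in beamwidths, so the array response is

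$$\boldsymbol a(\theta)=N^{-1/2}\big[1,e^{2\pi\mathrm i\theta/N},\dots,e^{2\pi\mathrm i(N-1)\theta/N}\big]^T .$$

The DFT beams are $\boldsymbol a(0),\dots,\boldsymbol a(N-1)$. Let $d_m(x)$ be the distance from $x$ to $m\mathbb Z$. Then $\boldsymbol a(\psi)^H\boldsymbol a(\theta)=D_N(\theta-\psi)$, where

$$D_N(x)=\frac{1-e^{2\pi\mathrm ix}}{N(1-e^{2\pi\mathrm ix/N})},\qquad |D_N(x)|\le\min\Big\{1,\frac1{2d_N(x)}\Big\}.\tag{1}$$

The channel is

$$\boldsymbol h=\sum_{p=1}^K\alpha_p\,\boldsymbol a(\theta_p),$$

with $\theta_p$ uniform on $[0,N)$ and $\alpha_p\sim\mathcal{CN}(0,\rho)$, all independent. This is the random channel simulated in [1], with the grid removed. The parameters $K$ and $\rho$ are known.

In slot $t$, the transmitter uses a beam $\boldsymbol b_t$ and the receiver records

$$y_t=|r_t|,\qquad r_t=\boldsymbol b_t^H\boldsymbol h+w_t,$$

where the $w_t\sim\mathcal{CN}(0,1)$ are independent. Except in Section VI, all $T$ beams are chosen in advance. They satisfy the following constraint.

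**C1.** $\boldsymbol b_t=\sum_{j=1}^R\varphi_{t,j}\,\boldsymbol a(\psi_{t,j})$, with $\sum_j|\varphi_{t,j}|^2\le1$ and $\|\boldsymbol b_t\|_2\le1$.

A *DFT design* uses distinct integer directions $\psi_{t,j}$ in each slot, as in [1]. The two power constraints then coincide. Our scheme is a DFT design, while our converses allow arbitrary real directions.

The decoder outputs at most $K$ pairs $(\hat\theta,\hat z)$. Given a tolerance $\eta>0$, path $p$ is *located* if some pair has $d_N(\hat\theta-\theta_p)\le\eta$. It is *recovered* if such a pair also has $|\hat z-|\alpha_p||\le\eta|\alpha_p|$.

Let $T^*$ be the least $T$ for which a DFT design and a phaseless decoder recover an expected fraction at least $1-\delta$ of the paths. This per-path criterion follows the per-user criterion of random access [9]. Corollary 2 below translates our results into beamforming gain.

The SNR before beamforming, which is the SNR used in [1], has mean $K\rho/N$. Holding it and $K$ fixed means that $\rho$ is proportional to $N$.

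## III. Review of Existing Solutions

The SBG-Code of [1] splits the $N$ grid directions into groups of size at most $R$. It measures each group twice, using an amplitude modulation adapted from PhaseCode [10]. Several random partitions are tried, so that one of them is likely to separate all paths. This takes $O(K^2)$ slots when $R$ is at least of order $N/K^2$, and never fewer than $2N/R$.

On the grid, no DFT design can avoid a term of order $N/R$, whatever the SNR. Indeed, $T$ slots probe at most $TR$ directions, and a path in any other integer direction has no effect on the data. For uniform integer angles, the expected fraction of located paths is therefore at most

$$TR/N+(2\eta+1)K/N.\tag{2}$$

At the other extreme, the noiseless off-grid count in [4] does not depend on $N$. The optimal length in noise lies between these two answers, and can be polynomially far from both.

## IV. Proposed Comb Coding Algorithm

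Fix $\eta,\delta,\gamma\in(0,1)$ and assume

$$\rho\ge R^{1+\gamma}\ln^2N.\tag{3}$$

The scheme uses large constants $A,B,C_0$ and small constants $\tau,\kappa$. They depend only on $\eta,\delta,\gamma$ and are chosen in Appendix B. We take $C_0\ge512$ and assume that $N/K$ is sufficiently large.

### A. Sparse Encoding

If $R>N/(C_0K)$, we first switch off chains so that $R$ becomes the largest power of two not exceeding $N/(C_0K)$. This preserves (3). Put

$$M=\frac NR,\qquad \Gamma=\min\{(\rho/R)^{1/4},N\},\qquad \varepsilon=\frac\kappa\Gamma,\qquad J=\Big\lceil\frac4\gamma\Big\rceil .$$

By (3),

$$\Gamma\ge\max\{\sqrt{\ln N},\,R^{1/J}\}.\tag{4}$$

Let $L$ be the largest power of two not exceeding $\min\{\kappa\Gamma/\pi,\ M/(C_0K)\}$. For large $N$ we have $L\ge1$. Put $n=M/L$, so that $n\ge C_0K$.

For integers $0\le x<M$ and $0\le\ell<R$, define the unit vector $\boldsymbol v_{x,\ell}$ as follows. Its entry at antenna $\ell+Rm$ is $M^{-1/2}e^{2\pi\mathrm imx/M}$ for $0\le m<M$, and its other entries are zero. Summing a geometric series gives

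$$\boldsymbol v_{x,\ell}^H\,\boldsymbol a(\theta)=R^{-1/2}e^{2\pi\mathrm i\ell\theta/N}D_M(\theta-x).\tag{5}$$

For integer $\theta$, this vanishes unless $\theta\equiv x\pmod M$. Hence $\boldsymbol v_{x,\ell}$ combines the $R$ DFT beams $x,x+M,\dots,x+(R-1)M$. We call these beams the *comb with base* $x$.

A *sweep* consists of $n$ slots with bases $Lt$, $t=0,\dots,n-1$. Let $\ell_j=2^{\lfloor(j/J)\log_2R\rfloor}$ for $0\le j\le J$. We transmit:

- one *reference sweep*, with beams $\boldsymbol v_{Lt,0}$;
- if $R>1$, one *modulated sweep* for each $j<J$ and each $\zeta\in\{1,\mathrm i\}$, with beams $(2\boldsymbol v_{Lt,0}+\bar\zeta\,\boldsymbol v_{Lt,\ell_j})/\sqrt5$.

This is a DFT design with $T\le(2J+1)n$. It probes only one DFT direction in every $L$.

### B. Phaseless Decoding

Write $d=d_n$ and define

$$u_p=\theta_p/L,\qquad g(x)=\frac{\pi}{n\sin(\pi x/n)} .$$

The $u_p$ are independent and uniform modulo $n$. Formula (1) gives

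$$D_M(\theta-Lt)=\frac{e^{\mathrm i\pi t/n}}{\pi L}\,e^{\mathrm i\pi\theta(1-1/M)}\sin(\pi\theta)\,g(\theta/L-t).$$

Consider one sweep and rescale its measurements to $Y_t=\pi L\sqrt{R/\rho}\;y_t$. The scale factor is at most $\varepsilon$. Hence

$$\big|Y_t-|f_t|\big|\le\varepsilon\nu_t,\qquad f_t=\sum_{p=1}^Kc_p\,g(u_p-t),\qquad \nu_t=1+|w_t|.\tag{6}$$

Given the angles, the coefficients $c_p$ are independent centered complex Gaussian variables, with

$$|c_p|^2=\rho^{-1}|\alpha_p|^2\sin^2(\pi\theta_p)\,\chi(\theta_p).\tag{7}$$

Here $\chi=1$ in the reference sweep. In a modulated sweep,

$$\chi(\theta)=1+\tfrac45\operatorname{Re}\big(\zeta e^{2\pi\mathrm i\ell_j\theta/N}\big)\in[\tfrac15,\tfrac95].$$

The extra $1$ in $\nu_t$ is needed only in Section VI.

Let $e_k(x)=e^{2\pi\mathrm ikx/n}$, and let $\mathcal P_m$ be the span of the $e_k$ with $|k|\le m$. For $P\in\mathcal P_m$, let $\|P\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and

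$$|P(x)|\le\|P\|,\qquad |P'(x)|\le(2\pi m/n)\|P\|.$$

Define

$$\Lambda(P)=\sum_{t=0}^{n-1}(-1)^tP(t)|f_t|^2,\qquad \hat\Lambda(P)=\sum_{t=0}^{n-1}(-1)^tP(t)Y_t^2 .$$

The receiver can compute $\hat\Lambda$. Although $|f_t|^2$ contains $K^2$ products, $\Lambda$ has only one term per path.

**Proposition 1.** *Suppose that the $u_p$ are nonintegers and are distinct modulo $n$, as holds almost surely. There are numbers $\beta_p$ such that, for all $P\in\mathcal P_{n/2-1}$,*

$$\Lambda(P)=\sum_{p=1}^K\big[\beta_pP(u_p)+\mu_pP'(u_p)\big],\qquad \mu_p=-\frac{\pi|c_p|^2}{\sin\pi u_p}.\tag{8}$$

*Proof:* See Appendix A.

The unknown relative phases enter only through the $\beta_p$. The position and strength of a path are carried by $u_p$ and $\mu_p$. The decoder extracts them in three steps.

*Peak search.* In the reference sweep, call $t_0$ a *peak* if $Y_{t_0}\ge\tau$ and $Y_{t_0}$ is the largest value among the slots with $d(t-t_0)\le2A$. Ties are broken by index.

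*Isolation.* Put $n_0=n/512$. For each peak $t_0$ and each sweep, find $u\in t_0+\varepsilon\mathbb Z$ with $|u-t_0|\le1$, a filter $Q\in\mathcal P_{6n_0}$, and $\beta,\mu\in\mathbb C$ such that

$$\|Q\|\le2,\qquad |Q(u)-1|\le\varepsilon,\qquad |Q(t)|\le\Big(\frac{600}{1+d(t-t_0)}\Big)^8\quad(0\le t<n),\tag{9}$$

$$\big|\hat\Lambda(Qe_k)-\beta e_k(u)-\mu e_k'(u)\big|\le B\varepsilon\qquad(|k|\le5n_0).\tag{10}$$

These conditions ask for a filter after which the data resemble a single path at $u$. For each $u$, they form a second-order cone feasibility problem. Any solution gives the estimate $\hat E=|\mu\sin\pi u|/\pi$ of $|c_p|^2$.

*Unfolding.* Let $\hat u,\hat E_0$ be the outputs for the reference sweep, and $\hat E_{j,\zeta}$ the outputs for the modulated sweeps. If $R=1$, put $\hat\theta=L\hat u$.

Otherwise, by (7), the quantity $\frac54(\hat E_{j,\zeta}/\hat E_0-1)$ estimates $\operatorname{Re}(\zeta e^{2\pi\mathrm i\ell_j\theta_p/N})$. The two values of $\zeta$ thus give an estimate $x_j$ of $\ell_j\theta_p/N$ modulo one. For $\ell_J=R$, use $x_J=\hat u/n$. Start from $\hat\theta^{(0)}=Nx_0$, and let $\hat\theta^{(j)}$ be the point of $(N/\ell_j)(x_j+\mathbb Z)$ nearest to $\hat\theta^{(j-1)}$. Put $\hat\theta=\hat\theta^{(J)}$.

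In both cases, put $\hat z=\sqrt{\rho\hat E_0}/|\sin\pi\hat\theta|$.

**Algorithm 1: Comb decoding**

1. Find the peaks of the reference sweep.
2. For each peak, solve (9)–(10) in every sweep and unfold the results into $(\hat\theta,\hat z)$. Discard the peak if a step is infeasible or undefined.
3. Output the resulting pairs, keeping any $K$ of them if there are more.

### C. Discussions

Several ingredients have precedents. Folding by decimation and locating a frequency through successive phase offsets are standard in sparse Fourier algorithms [11], [12]. Encoding position in amplitude ratios comes from [1], [10]. The rational form of the DFT of an exponential sum is used in [4], [13], and annihilating filters are classical [14].

What we add is the combination of (8) with the program (9)–(10). For most paths, it gives an error linear in the noise level with a constant independent of $K$, even when the remaining paths cannot be resolved.

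## V. Theoretical Analysis

### A. Main Results

**Theorem 1.** *For all $\eta,\delta,\gamma\in(0,1)$ there is a constant $C$ with the following property. If $N\ge CK$ and (3) holds, Algorithm 1 recovers an expected fraction at least $1-\delta$ of the paths from*

$$T\le C\Big(K+\frac{N}{R^{3/4}\rho^{1/4}}\Big)$$

*slots. It solves $O(N^2)$ second-order cone programs, each with $O(T)$ variables and constraints.*

*Proof:* See Appendix B.

The converse needs no assumption on the SNR.

**Theorem 2.** *Consider any $T$ beams satisfying C1 and any decoder, even one that observes the complex samples $r_t$. Let $\eta>0$ and $q=\lfloor2\eta\rfloor+1$. For every integer $m\ge1$, the expected fraction $P_{\rm loc}$ of located paths satisfies*

$$P_{\rm loc}\le\frac1m+mq\,\frac{23\,TR^{3/4}\rho^{1/4}+2K}{N}.\tag{11}$$

*Moreover,*

$$P_{\rm loc}\le\frac{2\eta K}{N}+T\min\Big\{\frac1K,\frac\rho N\Big\}.\tag{12}$$

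*Proof:* See Appendix C.

### B. Analysis of Sample Complexity

Together, the two theorems determine the optimal training length.

**Theorem 3.** *For all $\eta,\delta,\gamma\in(0,1)$ there are constants $c,C>0$ such that, whenever $N\ge CK$ and $\rho\ge R^{1+\gamma}\ln^2N$,*

$$c\Big(K+\frac{N}{R^{3/4}\rho^{1/4}}\Big)\le T^*\le C\Big(K+\frac{N}{R^{3/4}\rho^{1/4}}\Big).$$

*Proof:* The upper bound is Theorem 1. For the lower bound, suppose that $P_{\rm loc}\ge1-\delta$ and take $m=\lceil3/(1-\delta)\rceil$. Choose $C$ so that $2mqK/N\le(1-\delta)/3$. Then (11) and (12) give

$$T\ge c\Big(K+\frac N\rho+\frac{N}{R^{3/4}\rho^{1/4}}\Big)\tag{13}$$

for every $\rho>0$. ∎

Thus, in the range (3), neither phase coherence nor codebook oversampling can save more than a constant factor. Asymptotically, each halving of the overhead costs 12 dB of SNR, until the length reaches order $K$.

If $K$ and the SNR before beamforming are fixed and $R\le N^{1-\gamma}$, then (3) holds for large $N$ and

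$$T^*=\Theta\big((N/R)^{3/4}\big).\tag{14}$$

In particular, a single RF chain needs order $N^{3/4}$ of its $N$ beams.

Outside the range (3), we still obtain the exact exponent at every polynomially growing SNR.

**Corollary 1.** *Let $K=N^{\lambda_K+o(1)}$, $R=N^{\lambda_R+o(1)}$ and $\rho=N^{\lambda_\rho+o(1)}$ as $N\to\infty$, with $\lambda_K<1$ and $\lambda_\rho>0$. Then*

$$\frac{\ln T^*}{\ln N}\to\max\Big\{\lambda_K,\ 1-\lambda_\rho,\ 1-\tfrac34\lambda_R-\tfrac14\lambda_\rho\Big\}.$$

*Proof:* The lower bound is (13). For the upper bound, fix $0<s<\lambda_\rho$ and use only $R'$ chains, where $R'$ is the largest power of two not exceeding $\min\{R,N^s\}$. Then (3) holds for $R'$, some $\gamma>0$ and all large $N$. Apply Theorem 1 and let $s\uparrow\lambda_\rho$. ∎

The same threshold governs the choice of a single data beam $\boldsymbol a(\hat\theta)$. Define its relative gain by

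$$\mathcal G=\frac{|\boldsymbol a(\hat\theta)^H\boldsymbol h|^2}{\max_\theta|\boldsymbol a(\theta)^H\boldsymbol h|^2}.$$

**Corollary 2.** *Fix $K$ and $\gamma$. Let $N\to\infty$, with (3) in force and $T_0=N/(R^{3/4}\rho^{1/4})\to\infty$. If $T/T_0\to0$, then $\mathcal G\to0$ in probability for every scheme. If $T/T_0\to\infty$, then comb coding achieves $\mathcal G\to1$ in probability.*

*Proof:* The distances between paths tend to infinity in probability. By (1),

$$\max_\theta|\boldsymbol a(\theta)^H\boldsymbol h|=\max_p|\alpha_p|+o_P(\sqrt\rho).$$

If $T/T_0\to0$, then (11) gives $P_{\rm loc}\to0$ for every fixed $\eta$. So the distance from $\hat\theta$ to every path tends to infinity in probability, and $\boldsymbol a(\hat\theta)^H\boldsymbol h=o_P(\sqrt\rho)$.

If $T/T_0\to\infty$, apply Theorem 1 with $\eta,\delta\to0$ sufficiently slowly. All $K$ paths are then recovered, by distinct pairs, with probability tending to one. Steering toward the pair with the largest $\hat z$ gives $\mathcal G\to1$. ∎

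## VI. Extension to Training with Feedback

Now allow each beam to depend on earlier observations. A coarse sweep then only has to detect a sidelobe, since the path can be located afterwards. Combined with (14), the next result shows that the absence of feedback costs a polynomial factor.

**Theorem 4.** *Fix $K,\eta,\delta,\gamma$ and the ratio $\rho/N$, and let $R\le N^{1-\gamma}$. For large $N$, a phaseless DFT scheme with one feedback message recovers an expected fraction at least $1-\delta$ of the paths in $O(\sqrt{N/R}\,\ln N)$ slots. Every scheme that satisfies C1 and achieves this fraction needs $\Omega(\sqrt{N/R}/\ln N)$ slots, even with complex samples and unlimited feedback.*

*Proof:* See Appendix D.

## VII. Conclusions

We determined, up to constant factors, the training length of noisy phaseless beam alignment with $R$ DFT beams per slot and continuous path angles. At a fixed SNR before beamforming, its exponent in $N/R$ is $3/4$, whereas the grid model forces an exponent of at least one.

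The results assume an ideal linear array and uniformly distributed angles. Our constants are large and unoptimized, and we make no claim about performance at present array sizes. Below the SNR range (3), we have determined only the exponent, and only for polynomially growing $\rho$.

## Appendix A: Proof of Proposition 1

Let $\operatorname{ct}(x)=(\pi/n)\cot(\pi x/n)$. Then $g^2=-\operatorname{ct}'$ and

$$g(x)g(x')=g(x'-x)\big(\operatorname{ct}(x)-\operatorname{ct}(x')\big).$$

Apply this identity with $x=u_p-t$ and $x'=u_{p'}-t$ to each cross term of $|f_t|^2$. The factor $g(u_{p'}-u_p)$ does not depend on $t$. Hence there are numbers $\beta'_p$ with

$$|f_t|^2=\sum_p\big[|c_p|^2g(u_p-t)^2+\beta_p'\operatorname{ct}(u_p-t)\big].\tag{15}$$

Since $n$ is even,

$$\sin(\pi x)\cot(\pi x/n)=\sum_{|k|<n/2}e_k(x)+\cos\pi x.$$

Put $x=u-t$, multiply by $P(t)$ and sum over $t$. Discrete orthogonality gives

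$$\sum_t(-1)^tP(t)\operatorname{ct}(u-t)=\frac{\pi P(u)}{\sin\pi u}.$$

Differentiation in $u$ gives

$$\sum_t(-1)^tP(t)\,g(u-t)^2=-\frac{\pi P'(u)}{\sin\pi u}+\frac{\pi^2\cos\pi u}{\sin^2\pi u}P(u).$$

These two formulas and (15) prove (8). ∎

## Appendix B: Proof of Theorem 1

We first count the slots. If chains were switched off, then $n\le M<2C_0K$. Otherwise,

$$n\le2\max\Big\{C_0K,\frac{\pi M}{\kappa\Gamma}\Big\},\qquad \frac M\Gamma\le1+\frac N{R^{3/4}\rho^{1/4}}.$$

This gives the bound on $T$. There are at most $n$ peaks and $O(1/\varepsilon)=O(N)$ candidates $u$ per peak, which gives the number of programs.

It remains to prove correctness. By symmetry, we study path 1.

### A. Existence of an isolating filter

**Lemma 1.** *With probability at least $1-512K/n$, there is $Q_0\in\mathcal P_{n_0}$ with $\|Q_0\|\le\sqrt2$, $Q_0(u_1)=1$, and $Q_0(u_p)=0$ for all $p\ge2$.*

*Proof:* Consider the unit vector $\boldsymbol q(x)=(2n_0+1)^{-1/2}(e_k(x))_{|k|\le n_0}$. It satisfies

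$$\mathbb E\,\boldsymbol q(u_1)\boldsymbol q(u_1)^H=\boldsymbol I/(2n_0+1).$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of $\boldsymbol q(u_2),\dots,\boldsymbol q(u_K)$. It is independent of $u_1$, so $\mathbb E\|\boldsymbol\Pi\boldsymbol q(u_1)\|_2^2\le K/(2n_0)$.

By Markov's inequality, $\boldsymbol z=(\boldsymbol I-\boldsymbol\Pi)\boldsymbol q(u_1)$ has $\|\boldsymbol z\|_2^2\ge1/2$ with probability at least $1-K/n_0$. Take $Q_0(x)=\boldsymbol z^H\boldsymbol q(x)/\|\boldsymbol z\|_2^2$. It has the required values, and Cauchy–Schwarz gives $\|Q_0\|\le1/\|\boldsymbol z\|_2$. ∎

### B. Stability of the isolation step

For a given sweep, define

$$Z=\sum_t\frac{|f_t|^2+\nu_t^2}{(1+d(t-u_1))^8}.$$

**Lemma 2.** *Given $\tau,Z_0>0$, there are $B,C_1,\varepsilon_0>0$ with the following property. Assume (6) and (8), with $\varepsilon\le\varepsilon_0$. Suppose that the filter $Q_0$ of Lemma 1 exists, that $d(u_1-t_0)\le1$, that $|c_1|\ge\tau$ and that $Z\le Z_0$. Then (9)–(10) is feasible, and every solution satisfies*

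$$d(u-u_1)\le C_1\varepsilon,\qquad \big|\hat E-|c_1|^2\big|\le C_1\varepsilon .$$

*Proof:* Implied constants depend only on $\tau$ and $Z_0$, and we take $\varepsilon_0\le1/6$. By periodicity, we may assume that $|u_1-t_0|\le1$.

From (6), $|Y_t^2-|f_t|^2|\le2\varepsilon(|f_t|^2+\nu_t^2)$. Also, $1+d(t-t_0)$ and $1+d(t-u_1)$ are within a factor of two of each other. So whenever $Q$ obeys the last constraint in (9),

$$\Lambda(QP)=O(\|P\|),\qquad \hat\Lambda(QP)-\Lambda(QP)=O(\varepsilon\|P\|).\tag{16}$$

Put $\omega=2\pi n_0/n=\pi/256$ and $S_1(x)=\sin\omega(x-u_1)$. Then $S_1\in\mathcal P_{n_0}$ and $\|S_1\|=1$. Every $Q\in\mathcal P_{6n_0}$ with $\|Q\|\le2$ has $|Q'|\le12\omega<1/6$. All polynomials to which we apply (8) have degree at most $11n_0<n/2$.

*Feasibility.* Let

$$W(x)=\Big|\frac1{n_0}\sum_{k=0}^{n_0-1}e_k(x)\Big|^8 .$$

This polynomial lies in $\mathcal P_{4n_0}$ and has nonnegative coefficients, so $\|W\|=W(0)=1$. Moreover,

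$$W(x)\le\min\{1,(256/d(x))^8\}\le\Big(\frac{257}{1+d(x)}\Big)^8 .$$

Take $Q^*(x)=Q_0(x)^2W(x-u_1)$, and take a candidate $u$ with $|u-u_1|\le\varepsilon$. Then (9) holds, since $2\cdot514^8<600^8$.

The filter $Q^*$ has a double zero at every other path. So for some $\beta^*$ and all $P\in\mathcal P_{5n_0}$,

$$\Lambda(Q^*P)=\beta^*P(u_1)+\mu_1P'(u_1).$$

Taking $P=1$ and $P=S_1$ in (16) shows that $\beta^*$ and $\mu_1$ are $O(1)$. The functions $e_k$ and $e_k'$ in (10) are 1-Lipschitz. Hence (10) holds with $\beta=\beta^*$, $\mu=\mu_1$ and a constant $B=O(1)$, which we now fix.

*Accuracy.* Let $(u,Q,\beta,\mu)$ be any solution, and put $\Delta=u_1-u$. Since $|\Delta|\le2$,

$$|Q(u_1)-1|\le\varepsilon+|\Delta|/6\le1/2.\tag{17}$$

Define $\tilde\beta=\Lambda(QQ_0^2)$ and $\tilde\mu=\mu_1Q(u_1)$. Both are $O(1)$. Also $|\tilde\mu|\ge\tau^2$, because $|\mu_1|\ge\pi\tau^2$.

Let $S\in\mathcal P_{3n_0}$ with $\|S\|\le1$, and put $P=Q_0^2S$. Evaluate $\Lambda(QP)$ by (8), where only path 1 contributes. Compare the result with $\hat\Lambda(QP)$ using (16), and expand $P$ in the $e_k$ to apply (10). This gives

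$$\tilde\beta S(u_1)+\tilde\mu S'(u_1)=\beta P(u)+\mu P'(u)+O(\varepsilon).\tag{18}$$

Put $S_0(x)=\sin\omega(x-u)$ and $s=\sin\omega\Delta$. Then $|s|$ is comparable to $|\Delta|$, and $\cos\omega\Delta\ge1/2$. We use (18) three times.

1. For $S=S_0^2S_1$, we have $P(u)=P'(u)=0$ and $S(u_1)=0$. Hence $\tilde\mu\omega s^2=O(\varepsilon)$, so $s^2=O(\varepsilon)$.
2. For $S=S_0^2$, we get $\tilde\beta s^2+2\tilde\mu\omega s\cos\omega\Delta=O(\varepsilon)$. With the first step, this gives $\Delta=O(\varepsilon)$.
3. For $S=S_0$, we get $\tilde\beta s+\tilde\mu\omega\cos\omega\Delta=\mu\omega Q_0(u)^2+O(\varepsilon)$. The second step and (17) give $Q_0(u)=1+O(\varepsilon)$ and $\tilde\mu=\mu_1+O(\varepsilon)$. For small $\varepsilon_0$, it follows that $\mu=\mu_1+O(\varepsilon)$.

Therefore $\hat E=|\mu_1\sin\pi u_1|/\pi+O(\varepsilon)=|c_1|^2+O(\varepsilon)$. ∎

### C. Probability estimates

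We have

$$\frac1{d(x)}\le|g(x)|\le\frac\pi{2d(x)}.\tag{19}$$

Let $f_t^{>a}$ be the part of $f_t$ due to paths with $d(u_p-t)>a$. Given the angles, the $c_p$ are independent and centered, with variance at most two. Hence

$$\mathbb E|f_t^{>a}|^2\le2K\cdot\frac2n\int_a^\infty\frac{\pi^2}{4x^2}\,dx\le\frac{10K}{na}.\tag{20}$$

The same bound holds with path 1 omitted.

Put $\tilde f_t=f_t-c_1g(u_1-t)$, which is independent of path 1. Splitting the other paths at distance one from $t$ gives

$$\Pr(|\tilde f_t|>x)\le\frac{2K}n+\frac{10K}{nx^2},\tag{21}$$

$$\mathbb E|\tilde f_t|^{1/2}\le\Big(\frac{10K}n\Big)^{1/4}+\frac{2K}n\,2^{1/4}\int_0^1\Big(\frac\pi{2x}\Big)^{1/2}dx.$$

Since $n\ge K$, the last expression is bounded by an absolute constant. Next,

$$Z^{1/4}\le\sum_t\frac{|c_1g(u_1-t)|^{1/2}+|\tilde f_t|^{1/2}+\nu_t^{1/2}}{(1+d(t-u_1))^2}.$$

Condition on $\theta_1$. The weights have a bounded sum, and $|g(u_1-t)|\le\pi/(2d_1(u_1))$. The variable $d_1(u_1)$ is uniform on $[0,1/2]$, so $d_1(u_1)^{-1/2}$ is integrable. Thus $\mathbb EZ^{1/4}$ is bounded by an absolute constant in every sweep.

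Call path 1 *good* if the following conditions hold.

- **G1.** $|\alpha_1\sin\pi\theta_1|\ge\tau\sqrt{5\rho}$ and $|\alpha_1|\le\sqrt\rho/\tau$.
- **G2.** $Z\le Z_0$ in every sweep.
- **G3.** The filter of Lemma 1 exists, and $d(u_p-u_1)>2$ for all $p\ge2$. In the reference sweep, $|\tilde f_t|\le\tau/20$ whenever $d(t-u_1)\le2A+1$.
- **G4.** In the reference sweep, $\varepsilon\nu_t\le\tau/20$ for all $t$.

We choose the constants in the following order.

1. Choose $\tau<1$ so that G1 fails with probability at most $\delta/10$.
2. By Markov's inequality and a union bound over the sweeps, choose $Z_0$ so that the same holds for G2. Lemma 2 now fixes $B,C_1,\varepsilon_0$.
3. Put $A=400/(\delta\tau^2)$.
4. By Lemma 1 and (21), G3 fails with probability at most $[516+(4A+3)(2+4000/\tau^2)]/C_0$. Choose $C_0$ to make this at most $\delta/10$.
5. Take $\kappa\le\min\{\varepsilon_0,\tau/60\}$. It will be reduced further below.

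By (4), $\Pr(\varepsilon\nu_t>\tau/20)\le\Pr(|w_t|>2\sqrt{\ln N})=N^{-4}$. So G4 fails with probability at most $N^{-3}$. For large $N$, each path is therefore good with probability at least $1-\delta/2$.

### D. Recovery of good paths

Suppose that path 1 is good. By G1 and (7), $\tau\le|c_1|\le2/\tau$ in every sweep, and $|\sin\pi\theta_1|\ge\tau^2$.

By (19), G3 and G4, the reference slot nearest to $u_1$ has $Y_t\ge1.9|c_1|$. Every slot with $1\le d(t-u_1)\le2A+1$ has $Y_t\le(\pi/2+0.1)|c_1|$, which is smaller. So there is a peak $t_0$ with $d(t_0-u_1)<1$, and Lemma 2 applies to it in every sweep.

It follows that each $x_j$ has error at most $C_2\varepsilon$ modulo one, where $C_2$ depends only on $\tau$ and $Z_0$. For $x_J$, the error is at most $C_1\varepsilon/n$.

By (4), $\ell_j/\ell_{j-1}\le2R^{1/J}\le2\Gamma$. Reduce $\kappa$ so that $3C_2\kappa<1/2$. Then

$$C_2\varepsilon\Big(\frac N{\ell_{j-1}}+\frac N{\ell_j}\Big)<\frac N{2\ell_j}.$$

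By induction from $\ell_0=1$, each unfolding step selects the correct point. Hence

$$d_N(\hat\theta-\theta_1)\le C_1\varepsilon L\le C_1\kappa^2 .$$

For $R=1$, this bound follows directly from Lemma 2.

The lower bounds on $|c_1|$ and $|\sin\pi\theta_1|$ now give $\hat z=|\alpha_1|(1+O(\kappa))$. A final reduction of $\kappa$ makes both errors at most $\eta$. Thus every good path yields a correct pair. By G3, different good paths use different peaks.

### E. Length of the list

Call a peak *stray* if no $u_p$ lies within distance $A$ of it. Distinct peaks are more than $2A$ apart, so at most $K$ peaks are not stray. Cutting the list to length $K$ therefore removes no more pairs than there are stray peaks.

At a stray peak $t$, either $|f_t^{>A}|\ge\tau/2$ or $\varepsilon\nu_t\ge\tau/2$. By (20), the expected number of slots with one of these properties is at most

$$\frac{40K}{A\tau^2}+N^{-3}\le\frac{\delta K}5$$

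for large $N$. The expected number of recovered paths is thus at least $(1-\delta/2)K-\delta K/5\ge(1-\delta)K$. All the requirements that $N$ and $N/K$ be large follow from $N\ge CK$. ∎

## Appendix C: Proof of Theorem 2

By conditioning on any internal randomness, we may assume that the scheme is deterministic. Put $\boldsymbol v(\theta)=(\boldsymbol b_t^H\boldsymbol a(\theta))_{t=1}^T$. Let $U$ be the set of directions within distance $\eta$ of an output angle. By symmetry, $P_{\rm loc}=\Pr(\theta_p\in U)$ for every $p$.

### A. Proof of (11)

We show that moving a path by a few whole beamwidths is usually undetectable.

Let $k\ge1$ be an integer. The numerator in (1) is unchanged by the shift $x\mapsto x+k$. Since $|1-e^{2\pi\mathrm ix/N}|\ge4d_N(x)/N$,

$$|D_N(x+k)-D_N(x)|\le\frac{\pi k}{4\,d_N(x)\,d_N(x+k)}.$$

If $d_N(x)\ge2k$, this is at most $8k^2/d_N(x)^2$. Otherwise that bound follows from $|D_N|\le1$. Bounding the Euclidean norm by the sum of the moduli, we obtain

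$$\|\boldsymbol v(\theta+k)-\boldsymbol v(\theta)\|_2\le8k^2G(\theta),\qquad G(\theta)=\sum_{t,j}\frac{|\varphi_{t,j}|}{d_N(\theta-\psi_{t,j})^2}.\tag{22}$$

We bound the level sets of $G$ by the usual summation argument for weak-type estimates [15]. Given $\lambda>0$, remove an arc of radius $s_{t,j}=(|\varphi_{t,j}|/\lambda)^{1/2}$ around each $\psi_{t,j}$. The removed set has length at most $2\sum s_{t,j}$. The integral of $G$ over its complement is at most $2\lambda\sum s_{t,j}$. Hölder's inequality and C1 give $\sum_j|\varphi_{t,j}|^{1/2}\le R^{3/4}$. By Markov's inequality,

$$\Pr(G(\theta_1)>\lambda)\le\frac4N\sum_{t,j}s_{t,j}\le\frac{4TR^{3/4}}{N\sqrt\lambda}.\tag{23}$$

Let $\mathsf P_\theta$ be the law of $(r_1,\dots,r_T)$ given $\theta_1=\theta$. The total variation distance between two complex Gaussian laws with identity covariance is at most the distance between their means. Conditioning on $\alpha_1$ and on the other paths, and using $\mathbb E|\alpha_1|\le\sqrt\rho$, we get from (22)

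$$\operatorname{TV}(\mathsf P_\theta,\mathsf P_{\theta+k})\le\min\{1,\ 8k^2\sqrt\rho\,G(\theta)\}.$$

Put $\xi=TR^{3/4}\rho^{1/4}/N$. By (23), the average of the right side over $\theta$ is at most

$$\int_0^1\frac{4\sqrt8\,k\xi}{\sqrt x}\,dx\le23k\xi .$$

Since $\theta_1+k$ is also uniform modulo $N$,

$$\Pr(\theta_1+k\in U)\ge\mathbb E_\theta\,\mathsf P_{\theta+k}(\theta+k\in U)-23k\xi=P_{\rm loc}-23k\xi.\tag{24}$$

This also holds for $k=0$, and for every other path.

If $mq>N$, then (11) is trivial, so assume $mq\le N$. Call a path *isolated* if all other paths are at distance at least $mq$ from it. A given path fails to be isolated with probability at most $2mqK/N$.

Consider the points $\theta_p+k$, where $p$ is isolated and $k\in\{0,q,\dots,(m-1)q\}$. They are at mutual distance at least $q>2\eta$. Each output angle covers at most one of them, so at most $K$ lie in $U$. Taking expectations and using (24) gives

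$$K\ge Km\big(P_{\rm loc}-23mq\xi-2mqK/N\big),$$

which is (11).

### B. Proof of (12)

Given the angles, the received vector is centered Gaussian with covariance

$$\boldsymbol\Sigma=\boldsymbol I+\rho\sum_p\boldsymbol v(\theta_p)\boldsymbol v(\theta_p)^H .$$

Put $s_p=\rho\,\boldsymbol v(\theta_p)^H\boldsymbol\Sigma^{-1}\boldsymbol v(\theta_p)\in[0,1)$. Then $\sum_ps_p=T-\operatorname{tr}\boldsymbol\Sigma^{-1}\le T$, so $\mathbb Es_1\le T/K$ by symmetry. Since $\boldsymbol\Sigma\succeq\boldsymbol I$, we also have

$$\mathbb Es_1\le\rho\,\mathbb E\|\boldsymbol v(\theta_1)\|_2^2=\frac\rho N\sum_t\|\boldsymbol b_t\|_2^2\le\frac{\rho T}N .$$

Whiten the received vector by $\boldsymbol\Sigma^{-1/2}$. Deleting path 1 then changes the variance in one complex direction from $1$ to $1-s_1$ and leaves the orthogonal directions unchanged. The original density is everywhere at least $1-s_1$ times the new one. So the two laws are within $s_1$ in total variation.

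With path 1 deleted, $U$ is independent of $\theta_1$ and has length at most $2\eta K$. Hence $P_{\rm loc}\le2\eta K/N+\mathbb Es_1$, which proves (12). ∎

## Appendix D: Proof of Theorem 4

Here $M=N/R\ge N^\gamma$. For large $N$, condition (3) holds and the scheme of Section IV switches off no chains.

*Upper bound.* Put $X_p=|\alpha_p\sin\pi\theta_p|/\sqrt N$. This variable is almost surely positive, and its law does not depend on $N$. By (5), the amplitude of path $p$ in an unmodulated comb with base $x$ lies between

$$\frac{X_p\sqrt M}{\pi\,d_M(\theta_p-x)}\quad\text{and}\quad\frac{X_p\sqrt M}{2\,d_M(\theta_p-x)}.\tag{25}$$

Modulation multiplies it by less than two. All distances in this part are taken modulo $M$.

In the first round, send a reference sweep whose spacing is a power of two of order $\sqrt M/\ln N$. This takes $O(\sqrt M\ln N)$ slots. The receiver reports the bases at which $y_t>3\sqrt{\ln N}$.

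With probability tending to one, the following three statements hold:

- every $X_p$ lies between $(\ln N)^{-1/4}$ and $(\ln N)^{1/4}$;
- the paths are at mutual distance at least $M/\ln N$;
- all first-round noise samples have modulus at most $2\sqrt{\ln N}$.

On this event, (25) shows that the base nearest to each path has signal amplitude $\Omega((\ln N)^{3/4})$, so it is reported. A base farther than $\sqrt M$ from every path has signal amplitude $O((\ln N)^{1/4})$, so it is not reported.

In the second round, take the scheme of Section IV with $\delta/2$ in place of $\delta$. Send only those slots whose base is within $\sqrt M\ln N$ of a reported base. On the above event, all these bases lie within $2\sqrt M\ln N$ of a path, so there are $O(\sqrt M\ln N)$ such slots. The scheme stops if this budget would be exceeded.

On the same event, every omitted base is at distance at least $\frac12\sqrt M\ln N$ from every path. Its noiseless amplitude is then at most one, by (25). Set $y_t=0$ in the omitted slots, and assign them independent dummy noise variables. Then (6) holds in every slot.

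Appendix B uses the measurements only through (6). Algorithm 1 therefore recovers an expected fraction at least $1-\delta/2-o(1)$ of the paths.

*Lower bound.* Run an arbitrary feedback scheme twice, once with path 1 and once without it. Given the channel parameters, couple the two observations maximally in each slot, for as long as the histories agree. The probability that they first differ in slot $t$ is at most

$$\mathbb E\,|\alpha_1\boldsymbol b_t^H\boldsymbol a(\theta_1)|,$$

where $\boldsymbol b_t$ is the beam used in the run without path 1. That beam is independent of $(\alpha_1,\theta_1)$.

By (1), the mean of $|D_N|$ over a period is at most $(1+\ln N)/N$. By C1, $\sum_j|\varphi_{t,j}|\le\sqrt R$. Finally, the output of the run without path 1 is independent of $\theta_1$. Hence

$$P_{\rm loc}\le\frac{2\eta K}N+\frac{T\sqrt{R\rho}\,(1+\ln N)}N .$$

With $\rho/N$ fixed, $P_{\rm loc}\ge1-\delta$ forces $T=\Omega(\sqrt{N/R}/\ln N)$. ∎
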